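# The Feasibility of Memristive Reservoirs from Ohm's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driven circuit can serve as a reservoir computer only if it forgets its initial state and distinguishes its inputs. Sheldon, Kolchinsky and Caravelli showed that networks of volatile memristors have local fading memory and state separation when the drive obeys $\|u\|_2\le(1-\chi)^2\alpha\beta/\chi$. We derive both properties from one two-sided form of Ohm's law. One side, applied twice, gives fading memory, and the other gives state separation. No linearization, series expansion or spectral estimate is needed. The conclusion is global, and it covers the hard barriers of the devices and the case of equality in the bound. For $\chi>1/2$, the same inequality yields the exact threshold for fading memory in arbitrary networks, $(1-\chi)\alpha\beta$.

## Introduction

In reservoir computing [1, 2], a signal drives a large dynamical system, and only a linear readout of its state is trained. For this to work, the state must eventually depend on the signal alone, and it must retain information about that signal. A system with both properties is called *feasible*.

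Memristor networks are attractive reservoirs because each device supplies both nonlinearity and memory. Their feasibility is not obvious, since Kirchhoff's laws couple the devices through the inverse of a state-dependent matrix [3]. Sheldon, Kolchinsky and Caravelli [4] established it for weak driving, with fading memory in a local sense. This is the main theorem of their paper, and it underlies their numerical study of computational capacity. Since then, Barrows, Sheldon and Caravelli [5] have studied Lyapunov functions for such networks. Bainier et al. [6] have proved fading memory for a single current-driven device whose internal dynamics is assumed to be incrementally stable.

Here we give a short proof of the feasibility theorem. The difference between the currents in two copies of a network is itself the current in a third copy, whose state lies halfway between them. A single estimate for resistor networks therefore does all the work.

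The ingredients are classical. Trading a change of resistance for a voltage source is the compensation theorem of circuit theory. Proving convergence by differentiating a squared distance is standard for nonlinear circuits [7] and in contraction analysis [8]. Our treatment of the barriers is the usual monotonicity argument for convex constraints [9]. Everything we use is proved below.

We first fix the model, then prove the theorem and draw its consequences. Proofs of the side results, none of which the theorem needs, are in the supplemental material.

## Background

### Reservoir Computing

Consider two copies of a reservoir, one of them marked by primes. For any quantity $f$, write

$$
\Delta f=f-f',\qquad \bar f=\tfrac12(f+f').
$$

Following [4], feasibility consists of two conditions.

- *Fading Memory:* under a common input, the difference of the states tends to zero. The local version concerns only nearby states.
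- *State Separation:* distinct inputs produce distinct trajectories. We quantify this by bounding the difference of the trajectories from below.

### Circuit Elements and Structure

The circuit is a graph with $N$ edges, and $\Omega$ is the orthogonal projector of $\mathbb R^N$ onto its cycle space. Independent loops correspond to $\Omega=I$. Norms are Euclidean and products of vectors are taken entrywise, so that

$$
\|\Omega a\|\le\|a\|,\qquad \|ab\|\le\max_e|a_e|\,\|b\|\le\|a\|\,\|b\|.
$$

Edge $e$ contains a voltage source $u_e(t)$ in series with a memristor. The memristor has state $\eta_e\in[0,1]$ and resistance $R_{\rm off}(1-\chi\eta_e)$, where $0<\chi<1$. With constants $\alpha,\beta>0$, the equation of motion is [3, 4]

$$
\dot\eta=-\alpha\eta+\frac1\beta\,j-n,\qquad j=(I-\chi\,\Omega\operatorname{diag}\eta)^{-1}\Omega u. \tag{1}
$$

We call $j$ the *current of the state $\eta$ under the source $u$*. We use its definition in the equivalent form

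$$
j=\Omega(u+\chi\eta j). \tag{2}
$$

The term $n$ makes explicit the hard barriers that keep the state in $[0,1]^N$. It satisfies $n_e\le0$ when $\eta_e=0$, $n_e\ge0$ when $\eta_e=1$, and $n_e=0$ otherwise. If $\eta_e>\eta'_e$, then $n_e\ge0\ge n'_e$. Hence

$$
\langle\Delta\eta,\Delta n\rangle\ge0. \tag{3}
$$

A *trajectory* is an absolutely continuous curve in $[0,1]^N$ that obeys eqn. (1) at almost every time.

## Results

### Linear Electronic Reservoirs

For completeness we first record the linear case. Let each edge carry a source in series with an inductor, a resistor and a capacitor, of values $l_e,r_e,c_e>0$. When no charge is trapped at the nodes, the capacitor charges satisfy

$$
\Omega(l\ddot q+r\dot q+q/c)=\Omega u,\qquad q=\Omega q. \tag{4}
$$

The independent sub-circuits of [4] are the case $\Omega=I$.

**Feasibility of LRC Circuits.** *Under a common input, any two solutions $(q,\dot q)$ of eqn. (4) approach each other exponentially. The trajectory determines $\Omega u$.*

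The textbook argument is recalled in the supplemental material.

### Memristor Reservoirs

We now come to the main theorem. The hypothesis of [4] is the case $\theta=1$.

**Feasibility of Memristor Networks.** *Let $0\le\theta\le1$. Let $\eta,\eta'$ be trajectories with arbitrary initial states, whose inputs obey*

$$
\|u(t)\|,\ \|u'(t)\|\le\theta\,\frac{(1-\chi)^2\alpha\beta}{\chi}\qquad(t\ge0). \tag{5}
$$

*(a) Fading memory. If $u=u'$, then*

$$
\|\Delta\eta(t)\|\le e^{-(1-\theta)\alpha t}\,\|\Delta\eta(0)\|.
$$

*Even for $\theta=1$ we have $\Delta\eta(t)\to0$, uniformly over inputs and initial states.*

*(b) State separation. Whenever both copies obey eqn. (1) with $n=n'=0$,*

$$
\|\Delta\dot\eta\|+2\alpha\|\Delta\eta\|\ge\frac1\beta\,\|\Omega\Delta u\|.
$$

**Proof.** Measure time in units of $1/\alpha$ and voltage in units of $\alpha\beta$, so that $\alpha=\beta=1$.

*Ohm's law.* Eqn. (2) gives $\Omega j=j$, and so $\Omega u=j-\chi\Omega(\eta j)=\Omega[(1-\chi\eta)j]$. Taking norms of these two expressions, we find for every state and every source that

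$$
(1-\chi)\|j\|\ \le\ \|j\|-\chi\|\eta j\|\ \le\ \|\Omega u\|\ \le\ \|j\|. \tag{6}
$$

*The difference of two circuits.* Subtract two copies of eqn. (2), using $\Delta(\eta j)=\bar\eta\,\Delta j+\bar j\,\Delta\eta$:

$$
\Delta j=\Omega(\Delta u+w+\chi\bar\eta\,\Delta j),\qquad w=\chi\bar j\,\Delta\eta.
$$

Thus $\Delta j$ is the current of the state $\bar\eta$ under the source $\Delta u+w$, and eqn. (6) applies to it. By eqns. (5) and (6), both $\chi\|j\|$ and $\chi\|j'\|$ are at most $\theta(1-\chi)$. Therefore

$$
\|w\|\le\theta(1-\chi)\|\Delta\eta\|. \tag{7}
$$

*State separation.* The right side of eqn. (6) gives $\|\Omega\Delta u\|\le\|\Delta j\|+\|w\|$. Since $\Delta j=\Delta\dot\eta+\Delta\eta$ and $\|w\|\le\|\Delta\eta\|$, part (b) follows.

*Fading memory.* When $\Delta u=0$, the left side of eqn. (6) and eqn. (7) give $\|\Delta j\|\le\theta\|\Delta\eta\|$. By eqns. (1) and (3),

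$$
\frac12\frac{d}{dt}\|\Delta\eta\|^2\ \le\ G:=\langle\Delta\eta,\Delta j\rangle-\|\Delta\eta\|^2\ \le\ -(1-\theta)\|\Delta\eta\|^2. \tag{8}
$$

This is the exponential bound in (a).

*The case $\theta=1$.* Suppose that $G=0$. Since $\|\Delta j\|\le\|\Delta\eta\|$, this forces $\Delta j=\Delta\eta$. The middle inequality of eqn. (6), with eqn. (7), then gives $\|\Delta\eta\|\le\|\bar\eta\,\Delta\eta\|$. But $\bar\eta_e<1$ wherever $\Delta\eta_e\ne0$, so $\Delta\eta=0$.

For each $\epsilon>0$, the continuous function $G(\eta,\eta',u)$ is therefore at most some $-c_\epsilon<0$ on the compact set where $\|\Delta\eta\|\ge\epsilon$ and eqn. (5) holds. The nonincreasing distance $\|\Delta\eta\|$ starts at $\sqrt N$ or less, so it is below $\epsilon$ after time $N/(2c_\epsilon)$. ∎

Taking $u=0$ in eqn. (6) also shows that the inverse in eqn. (1) always exists. Because the convergence in (a) is uniform, trajectories started at time $-T$ have a common limit as $T\to\infty$. This limit is the filter $\eta[u](t)$ that the reservoir computes.

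Part (b) says that two copies in the same state move apart at a speed of at least $\|\Omega\Delta u\|/\beta$. There is also a version without derivatives, valid for inputs of any size. On an interval $[a,b]$ where the barriers do not act, we show in the supplemental material that

$$
\max_{[a,b]}\|\Delta\eta\|\ \ge\ \frac{\big\|\int_a^b\Omega\Delta u\,dt\big\|}{\beta\,[2+\alpha(b-a)]}. \tag{9}
$$

Both qualifications in (b) are forced by the model. First, the dynamics sees only $\Omega u$. For a scalar signal applied through weights $v$, this loses nothing as long as $\Omega v\neq0$. Second, a barrier can erase the input: a single memristor at $\eta=0$ stays there under every nonpositive drive.

Ref. [4] also allows a nonlinear dissipative term with a linear lower bound. Replace $-\alpha\eta$ by $-g(\eta)$, where $\langle\Delta\eta,\Delta g\rangle\ge\alpha\|\Delta\eta\|^2$. Then eqn. (8) and part (a) are unchanged, and (b) holds with $\|\Delta g\|+\alpha\|\Delta\eta\|$ in place of $2\alpha\|\Delta\eta\|$. The lower bound has to concern increments. The condition $g(\eta)\ge\alpha\eta$ alone lets $(1-\chi\eta)g(\eta)$ take an arbitrarily small value twice, which gives a weakly driven memristor two equilibria.

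Finally, eqn. (6) shows how far the bound on the drive can be relaxed.

**Exact Threshold.** *Let $\chi>1/2$. If $\sup_t\|u(t)\|<(1-\chi)\alpha\beta$, then in every network any two trajectories with input $u$ approach each other exponentially. Fading memory fails for a single memristor with constant input $u=(1-\chi)\alpha\beta$.*

This is proved in the supplemental material. It enlarges the admissible drive by the factor $\chi/(1-\chi)$, which is 4 at the value $\chi=0.8$ simulated in [4].

### Hybrid Deep Reservoirs

If we keep $\Delta u$ in the fading memory step, we obtain $\|\Delta j\|\le\theta\|\Delta\eta\|+\|\Delta u\|/(1-\chi)$. In units with $\alpha=\beta=1$, integration gives

$$
\|\Delta\eta(t)\|\le e^{-(1-\theta)t}\|\Delta\eta(0)\|+\frac1{1-\chi}\int_0^t e^{-(1-\theta)(t-s)}\|\Delta u(s)\|\,ds.
$$

For $\theta<1$, past inputs are thus forgotten as well as initial states, as in the definition of Boyd and Chua [10]. An LRC layer obeys a bound of the same type, by variation of constants.

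Now let one layer drive another, with the input to the memristor layer obeying eqn. (5) for some $\theta<1$. A difference that decays in the surface layer produces a decaying difference in the deep layer, so the hybrid reservoir has fading memory. It inherits state separation from its surface layer, which is part of its state.

### Comparison with Linearization

The proof in [4] appears in that paper's supplement, which we were unable to consult. We have taken the statement from its main text, and we compare our proof with the standard argument that produces the same constant.

That argument differentiates $M=(I-\chi\Omega\operatorname{diag}\eta)^{-1}$ to obtain the Jacobian

$$
-\alpha I+\frac\chi\beta\,M\Omega\operatorname{diag}(M\Omega u).
$$

It then bounds $M$ by a Neumann series and estimates the symmetric part of the Jacobian. Passing to distant states requires an integration along paths, and state separation requires a separate bound on the smallest singular value of $M$. Eqn. (6) and one subtraction replace all of these steps.

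Algebraically, our subtraction is a resolvent identity centered at the midpoint of the two states. That centering settles the case of equality in eqn. (5), where a uniform negative bound on the Jacobian is impossible. For example, take one memristor with $\alpha=\beta=1$ and $\chi=u=1/2$. Then $x=1-\eta$ obeys $\dot x=-x^2/(1+x)$, so the initial state is forgotten only as $1/t$.

## Discussion

The proof explains each factor in the bound of [4]. A voltage $u$ drives a current of size at most $\|u\|/(1-\chi)$. A change of state acts as an extra source, equal to $\chi$ times that current times the change. Converting this source back into a current costs a second factor of $1/(1-\chi)$. The network forgets when the resulting gain, $\chi\|u\|/(1-\chi)^2$, does not exceed $\alpha\beta$.

The graph enters only through the fact that $\Omega$ is an orthogonal projector, so the theorem holds for every topology. For $\chi>1/2$, a single memristor is already the worst case. We have not determined the exact threshold for $\chi\le1/2$.

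## Supplemental Material

### I. LRC Circuits

The map $q\mapsto\Omega(lq)$ is positive definite on the cycle space, so eqn. (4) is a linear differential equation there. The difference of two solutions with a common input solves it with $u=0$. Substituting a mode $e^{\lambda t}z$, with complex $z=\Omega z\ne0$, and taking the Hermitian product with $z$ gives

$$
\lambda^2\sum_e l_e|z_e|^2+\lambda\sum_e r_e|z_e|^2+\sum_e|z_e|^2/c_e=0.
$$

All three coefficients are positive, so $\operatorname{Re}\lambda<0$, and the difference decays exponentially. Eqn. (4) itself expresses $\Omega u$ in terms of the trajectory. ∎

### II. Separation over an Interval

When $n=0$ we have $j=\beta(\dot\eta+\alpha\eta)$, and hence

$$
\Omega u=\Omega[(1-\chi\eta)j]=\beta\,\Omega\Big[\frac d{dt}\Big(\eta-\frac\chi2\eta^2\Big)+\alpha\,(\eta-\chi\eta^2)\Big].
$$

Both polynomials have slope at most 1 in absolute value on $[0,1]$. Subtracting the two copies and integrating over $[a,b]$ gives eqn. (9). ∎

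### III. The Exact Threshold

Set $\alpha=\beta=1$ and $U=\sup_t\|u(t)\|<1-\chi$. Let $m=\max_e\eta_e$ and $m_0=(1-\chi)/\chi<1$. The middle inequality of eqn. (6) gives

$$
(1-\chi m)\|j\|\le\|\Omega u\|. \tag{10}
$$

The concave function $m(1-\chi m)$ equals $1-\chi$ at both $m_0$ and $1$, so it is at least $1-\chi$ between them. At almost every time, $\dot m=\dot\eta_e$ for an edge attaining the maximum. If $m\ge m_0$, that edge has $n_e\ge0$, and so

$$
\dot m\le-m+\frac U{1-\chi m}\le-(1-\chi-U)<0.
$$

Every trajectory therefore enters $[0,m_0]^N$ within time $1/(1-\chi-U)$ and stays there.

For states in this smaller cube, eqn. (10) implies $\chi\|j\|\le\|\Omega u\|$. Applied to $j$ and $j'$, this gives $\|w\|\le U\|\Delta\eta\|$. Applied to $\Delta j$, it then gives $\|\Delta j\|\le(U/\chi)\|\Delta\eta\|$. So eqn. (8) holds with $U/\chi<1$ in place of $\theta$, and the convergence is exponential.

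For a single memristor with $u=1-\chi$, both $\eta=m_0$ and $\eta=1$ are equilibria, so fading memory fails. ∎
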